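# Lifting uniform learners with and without learning the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Lange, Malik, and Tan lift uniform-distribution learners to depth-$d$ decision tree distributions by first learning the distribution, which they do with conditional samples or under a monotonicity assumption. From random examples alone, the best known lifter takes $n^{O(d)}$ time. We ask which learners can be lifted *more cheaply than the distribution can be learned*, and find that the answer depends on their tolerance to label noise.

Every agnostic learner can be lifted from random examples with a single call, at accuracy $\Theta(\varepsilon/4^d)$. The lifter learns nothing about the distribution and needs no closure property of the concept class. It turns polynomial-time agnostic learners into polynomial-time learners for all distributions of logarithmic depth.

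For general learners there is no such shortcut. Lifting, learning decision tree distributions, and learning sparse noisy parities all have the same exponent of $n$, up to an additive constant. This gives a lifter whose dependence on $n$ is $n^{0.8d+O(1)}$. Under the sparse noisy parity conjecture it also shows that $n^{\Omega(d)}$ is necessary, even for non-blackbox lifters and for distributions within a factor $1\pm1/\mathrm{poly}(n)$ of uniform at every point.

## 1 Introduction

Many learning algorithms come with guarantees only when their examples are uniform over $\{\pm1\}^n$. A *lifter* converts such an algorithm into one for an unknown non-uniform distribution $\mathcal D$, at a cost that grows with the complexity of $\mathcal D$. Two approaches are known when the pmf of $\mathcal D$ is a depth-$d$ decision tree.

**Lifting by learning the distribution.** Blanc, Lange, Malik, and Tan [BLMT23] learn a tree for $\mathcal D$ and then run the base learner at each leaf. For a base learner that uses $m$ examples, this takes time $\mathrm{poly}(n)\cdot(dm/\varepsilon)^{O(d)}$. Unless $\mathcal D$ is monotone, the first stage needs samples from $\mathcal D$ conditioned on subcubes of the algorithm's choice.

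**Lifting by exhaustive search.** Blanc, Lange, Strassle, and Tan [BLST25] remove the first stage. They run the base learner on the subcubes of codimension at most $d$ and assemble the hypotheses that do best on a test set. Their lifter uses only random examples, but it takes $n^{O(d)}$ time, for realizable and agnostic learners alike.

### 1.1 This work

The second lifter never learns $\mathcal D$. However, given the promise that $\mathcal D$ has depth $d$, its running time would suffice to estimate every Fourier coefficient of $\mathcal D$. So it is unclear whether any time can be saved by skipping the first stage. We ask:

> *From random examples alone, which uniform-distribution learners can be lifted in less time than it takes to learn the distribution?*

## 2 Our results

The *density* of $\mathcal D$ is $f_{\mathcal D}(x)=2^n\mathcal D(x)$. We say that $\mathcal D$ has *depth $d$* if $f_{\mathcal D}$ is computed by a decision tree of depth at most $d$. Our first result uses only one property of such distributions.

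**Definition (Sparsity).** A distribution $\mathcal D$ is *$s$-sparse* if at most $s$ nonempty sets $S$ have $\widehat{f_{\mathcal D}}(S)\ne0$.

A mixture of $k$ affine subspaces of codimension at most $d$ is $k2^d$-sparse. In particular, depth-$d$ distributions are $4^d$-sparse, even if the tree may query parities.

### 2.1 First main result: Agnostic learners lift obliviously

An *agnostic learner* for a class $\mathscr C$ under $\mathcal D$ receives examples from an arbitrary distribution over pairs $(x,y)$ whose $x$-marginal is $\mathcal D$. At accuracy $\varepsilon$, it returns a hypothesis of error at most $\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the least error of a member of $\mathscr C$.

**Theorem 1 (Lifting agnostic learners).** *Let $\mathscr C$ be any concept class, and let $\mathcal A$ agnostically learn $\mathscr C$ under the uniform distribution with success probability $5/6$. For every $s\ge1$, there is an algorithm that agnostically learns $\mathscr C$ under every $s$-sparse distribution, to accuracy $\varepsilon$ and with success probability $2/3$. It calls $\mathcal A$ once, at accuracy $\varepsilon/(12s)$, and returns the hypothesis of $\mathcal A$. Each example that $\mathcal A$ requests costs one random example and $O(n\log 2s)$ time.*

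A $\mathrm{poly}(n,1/\varepsilon)$-time agnostic learner thus lifts to depth $d$ in time $\mathrm{poly}(n,2^d,1/\varepsilon)$. For $d=\Theta(\log n)$ this is polynomial, whereas both earlier lifters are quasipolynomial. Proper learners remain proper.

The earlier lifters do not require such high accuracy from the base learner, so they can be faster when $\mathcal A$ depends badly on $\varepsilon$. Remark 16 gives evidence that this requirement cannot be avoided without paying $n^{\Omega(d)}$.

**Proof overview.** We would like to pad the real examples with randomly labeled ones so that the result is exactly uniform. The padding must then be distributed as $(\mathcal U-\lambda\mathcal D)/(1-\lambda)$, where $\mathcal U$ is uniform, and this seems to require knowing $\mathcal D$. We obtain the padding by translating samples of $\mathcal D$ itself. With good probability, the translates of a sparse distribution by a small random subspace average to exactly $\mathcal U$.

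### 2.2 Second main result: General lifting is as hard as learning the distribution

We compare three tasks. Each must be solved from random samples with probability $2/3$.

- **Noisy parity.** There are an unknown $S\subseteq[n]$ with $|S|\le d$ and an unknown $\beta\ge\tau$. Given examples $(x,y)$ with $x$ uniform and $\mathbb E[y\mid x]=\beta\chi_S(x)$, find $S$.
- **Decomposition.** Given samples from a depth-$d$ distribution, output a depth-$d$ tree for a distribution within total variation distance $\gamma$ of it.
- **Lifting.** We are given an algorithm $\mathcal A$ that learns a class $\mathscr C$, closed under restrictions, to error $\varepsilon$ in time $T_{\mathcal A}$ under the uniform distribution. Learn $\mathscr C$ to error $\varepsilon+\gamma$ under an unknown depth-$d$ distribution. The lifter may inspect the code of $\mathcal A$.

**Theorem 2 (Equivalence).** *For every computable function $e$ with $0\le e(d)\le d$, the following are equivalent. The degrees of the polynomials do not depend on $d$.*

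1. *Noisy parity can be solved in time $n^{e(d)}\,\mathrm{poly}(n,2^{d^2},1/\tau)$.*
2. *Decomposition can be solved in time $n^{e(d)}\,\mathrm{poly}(n,2^{d^2},1/\gamma)$.*
3. *Lifting can be solved in time $n^{e(d)}\,\mathrm{poly}(n,2^{d^2},T_{\mathcal A},1/\gamma)$.*

Hence any lifter for general learners can be replaced by a blackbox one that first learns the distribution. Valiant's algorithm [Val15] gives (1) with $e(d)=0.8d$, so both decomposition and lifting can be done faster than by enumerating subcubes. With conditional samples one can take $e(d)=0$ (Remark 9). The theorem therefore identifies what that oracle is worth.

The *sparse noisy parity conjecture* says that noisy parity takes $n^{\Omega(d)}$ time at every constant noise rate $(1-\beta)/2>0$. Under this conjecture, a single fixed class already resists lifting.

**Corollary 3.** *Fix $\delta\in(0,1/100]$ and $a\ge1$. There is a class over $n+\mathrm{polylog}(n)$ variables, closed under restrictions, with the following properties.*

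- *It is learnable to error $4\delta$ in $\mathrm{poly}(n)$ time under the uniform distribution.*
- *Let $d\le\log n$. If it is learnable to error $\frac12-2\delta$ in time $T$ under all depth-$d$ distributions with $\|f_{\mathcal D}-1\|_\infty\le n^{-a}$, then noisy parity at noise rate $\delta/2$ can be solved in time $T\cdot\mathrm{poly}(n)$.*

**Exactly learnable classes.** The base learner in Corollary 3 reaches a fixed error. This is all that the lifting theorem of [BLMT23] assumes, but one may wonder whether exact learners are easier to lift. We give two further lower bounds. Recall that monotone $d$-juntas are closed under restrictions and are exactly learnable under the uniform distribution with $\mathrm{poly}(n,2^d)$ statistical queries.

**Theorem 4.** *Let $d$ be sufficiently large and $n\ge2d$. Suppose an algorithm learns monotone $d$-juntas to error $1/4$ under all depth-$d$ distributions, using $q$ statistical queries of tolerance $\xi<1/2$. Then $(q+1)/\xi^2=\Omega\big((n/d)^{d/40}\,4^{-d}\big)$.*

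**Theorem 5.** *There is a class of $2k$-juntas over $2n$ variables that is closed under restrictions and exactly learnable under the uniform distribution in time $n^{\log k+O(1)}2^{O(k)}$, with the following property. If it is learnable to error $1/4$ in time $T$ under all depth-$2k$ distributions, then arbitrary $k$-juntas are learnable under the uniform distribution in time $T\cdot\mathrm{poly}(n,2^k)$.*

**Proof overview of Theorem 2.** The main step is (3)$\Rightarrow$(1). Without knowing $S$, we modify noisy parity examples so that, for a small $\alpha>0$, the input density is $1+\alpha\chi_S$ and the mean label is proportional to

$$\frac{\chi_S\cdot L}{1+\alpha\chi_S}=\frac{(\chi_S-\alpha)\cdot L}{1-\alpha^2}.$$

Here $L$ is an affine function whose variables are exactly those of $S$. Under the uniform distribution, the term $-\alpha L$ exposes $S$ through degree-one correlations. Under the density $1+\alpha\chi_S$, that term cancels. We then replace the random labels by a deterministic concept all of whose restrictions remain easy.

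### 2.3 Other related work

**Random subspaces.** Filtering a Fourier spectrum by a random subspace is due to Feldman, Gopalan, Khot, and Ponnuswami [FGKP09]. Covering the cube by random translates goes back to Lautemann [Lau83].

**Learning distributions.** Feldman, O'Donnell, and Servedio [FOS08] related learning tree distributions to learning decision trees, and Chen and Moitra [CM19] learn mixtures of $k$ subcubes with dependence $n^{O(\log k)}$ on $n$. Beretta [Ber25] showed that learning junta distributions is equivalent to noisy parity. Our step (1)$\Rightarrow$(2) adapts these ideas to trees, and our step (2)$\Rightarrow$(3) is the lifter of [BLMT23].

**Reweighting by label noise.** Kalai and Kanade [KK09] and Feldman [Fel10] simulate a *known* reweighting of a distribution by randomizing labels. In Theorem 1 the reweighting is unknown, and it is hard to learn. For agnostic learners that use only statistical queries, a bound on $f_{\mathcal D}$ already lets one simulate the queries. Theorem 1 places no restriction on the learner.

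**Hardness.** Monotone functions under $k$-wise independent distributions were studied in [BGP12], and agnostic lower bounds for monotone juntas were proved in [DFTWW15]. The statistical query calculation in Theorem 4 follows [BFJ+94]. Distribution-free hardness results for juntas, such as Vardi's [Var26], do not give lower bounds for lifting, since that class is not known to be easy under the uniform distribution.

## 3 Discussion and future work

Our results leave three gaps. First, because of the factor $2^{O(d^2)}$, the algorithms from Theorem 2 improve on exhaustive search only when $d$ is below a small multiple of $\log n$. Corollary 3 has no such loss. Second, we do not know whether lifting *exact* learners is equivalent to noisy parity. Theorem 5 bounds it from below only by the junta problem. Third, Theorem 1 uses exact sparsity. It would be interesting to know whether a bound on the Fourier $\ell_1$ norm of $f_{\mathcal D}$ is enough.

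## 4 Preliminaries

**Notation.** Concepts and labels take values in $\{\pm1\}$, and logarithms are base 2. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat g(S)=\mathbb E_{x\sim\mathcal U}[g(x)\chi_S(x)]$. The coordinatewise product of $x$ and $v$ is $x\cdot v$.

For a restriction $\rho$, the function $g_\rho$ is defined on the whole cube: it overwrites the coordinates fixed by $\rho$ and then applies $g$. The running time of a learner also bounds the time to evaluate its hypothesis. We amplify constant success probabilities by repetition and validation without further comment.

**Fact 6 ([GL89, KM93]).** *Given queries to $g:\{\pm1\}^n\to[-1,1]$, one can with high probability output a list containing every $S$ with $|\hat g(S)|\ge\theta$, in time $\mathrm{poly}(n,1/\theta)$.*

For $v_1,\dots,v_r\in\{\pm1\}^n$ and $a\in\{0,1\}^r$, let $v^a=\prod_{j:a_j=1}v_j$. A set $S$ *survives* if $\chi_S(v_j)=1$ for all $j$.

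**Lemma 7 (Random translates).** *If $x\sim\mathcal D$ and $a$ is uniform, then $x\cdot v^a$ has density*
$$\sum_{S\text{ survives}}\widehat{f_{\mathcal D}}(S)\chi_S.$$
*If the $v_j$ are independent and uniform, then each nonempty set survives with probability $2^{-r}$, and these events are pairwise independent.*

*Proof.* We have
$$\mathbb E[\chi_S(x\cdot v^a)]=\widehat{f_{\mathcal D}}(S)\prod_j\frac{1+\chi_S(v_j)}2.$$
For distinct nonempty $S$ and $S'$, the signs $\chi_S(v_j)$ and $\chi_{S'}(v_j)$ are independent and uniform. ∎

## 5 Lifting agnostic learners: Proof of Theorem 1

> **TranslateAndLearn**$(\mathcal A,s,\varepsilon)$
>
> 1. Let $r=\lceil\log 6s\rceil$. Choose $v_1,\dots,v_r$ independently and uniformly.
> 2. Run $\mathcal A$ at accuracy $\varepsilon/(12s)$. Whenever it requests an example, draw a real example $(x,y)$ and a uniform $a\in\{0,1\}^r$.
>    - If $a=0$, supply $(x,y)$.
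>    - Otherwise, supply $x\cdot v^a$ with a uniformly random label.
> 3. Return the hypothesis of $\mathcal A$.

*Proof of Theorem 1.* Let $\lambda=2^{-r}$, so that $1/(12s)\le\lambda\le1/(6s)$. With probability at least $1-s\lambda\ge5/6$, no nonempty set in the Fourier support of $f_{\mathcal D}$ survives. Fix $v_1,\dots,v_r$ for which this holds.

The supplied examples are independent and identically distributed. By Lemma 7, their marginal is exactly uniform. Write $\mathrm{err}$ for error on real examples and $\mathrm{err}'$ for error on supplied ones. Every hypothesis $h$ satisfies
$$\mathrm{err}'(h)=\lambda\,\mathrm{err}(h)+\frac{1-\lambda}{2}.$$
With probability $5/6$, the output $h$ has $\mathrm{err}'(h)\le\min_{c\in\mathscr C}\mathrm{err}'(c)+\lambda\varepsilon$. Subtracting $(1-\lambda)/2$ and dividing by $\lambda$ gives $\mathrm{err}(h)\le\mathrm{opt}+\varepsilon$. ∎

**Remark 8 (Massart noise).** Suppose $y=c(x)$ and $f_{\mathcal D}\ge\kappa>0$ everywhere. Then the supplied label at $x$ is $c(x)$, flipped with probability $(1-\lambda f_{\mathcal D}(x))/2\le(1-\lambda\kappa)/2$. So it suffices that $\mathcal A$ tolerate Massart noise at this rate. Since $f_{\mathcal D}\le s+1$, a hypothesis within $\varepsilon/(s+1)$ of $c$ under $\mathcal U$ is within $\varepsilon$ of $c$ under $\mathcal D$.

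## 6 From noisy parities to lifters

### 6.1 Decomposition: (1) implies (2)

Write $f=f_{\mathcal D}$. It has at most $4^d$ nonzero coefficients, each of degree at most $d$, and at most $2^d$ relevant variables. Let $\eta=\gamma/2$ and $\tau=\eta/4^d$.

**Finding the large coefficients.** In one *trial*, let $r=2d+1$ and choose uniform $v_1,\dots,v_r,w\in\{\pm1\}^n$ and a uniform sign $b$. To form an example, draw $x\sim\mathcal D$, a uniform $a$, and a uniform sign $y$. Output $(x\cdot v^a,\,b)$ if $y=1$, and $(x\cdot v^a\cdot w,\,-b)$ if $y=-1$. Run the noisy parity algorithm on these examples, stopping it at its time bound.

Fix $S\neq\emptyset$ with $|\hat f(S)|\ge\tau$. By Lemma 7, with probability at least $2^{-r}(1-4^d2^{-r})=2^{-r-1}$, the set $S$ is the only nonempty survivor in the support of $\hat f$. Independently, with probability $1/4$, we have $\chi_S(w)=-1$ and $b=\mathrm{sign}\,\hat f(S)$.

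When all of this happens, the input given the label $y'$ has density $1+y'|\hat f(S)|\chi_S$. This is exactly a noisy parity instance with secret $S$. So $2^{O(d)}$ trials find every such $S$ with high probability.

Estimate the coefficient of each returned nonempty set to within $\tau/3$, and keep the sets whose estimates have magnitude at least $\tau/2$. Let $P$ be the resulting polynomial, with constant term $1$. Every kept set is in the support of $\hat f$, and $\|P-f\|_\infty\le4^d\tau=\eta$. The set $J$ of variables of $P$ has size at most $2^d$.

**Building the tree.** Call a restriction $\rho$ *flat* if $\mathrm{Var}(P_\rho)\le\eta^2$. This can be checked from the coefficients of $P$.

Take the tree for $f$ and fix all variables outside $J$. The result is a depth-$d$ tree over $J$ that is pointwise within $\eta$ of $P$, so all of its leaves are flat. Dynamic programming over the $2^{O(d^2)}$ restrictions of at most $d$ variables of $J$ therefore finds a depth-$d$ tree with flat leaves.

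On each of its leaves, $f$ has standard deviation at most $2\eta$. Replacing $f$ by its leaf averages thus changes it by at most $2\eta$ in $L_1$. We estimate the vector of leaf probabilities empirically, to $\ell_1$ error $\eta$. The resulting tree distribution is within total variation distance $3\eta/2\le\gamma$ of $\mathcal D$. ∎

### 6.2 Lifting: (2) implies (3)

We follow [BLMT23], keeping track of additive error. Amplify $\mathcal A$ so that it has error at most $\varepsilon+\gamma/3$ except with probability $2^{-d}/100$. It now uses $m=\mathrm{poly}(T_{\mathcal A},d,1/\gamma)$ examples. Let $M=C2^d(m+d)/\gamma$ for a large constant $C$. Use (2) to find a depth-$d$ distribution $\mathcal D'$ within distance $1/(100M)$ of $\mathcal D$.

Draw $M$ examples labeled by the target $c$. At each leaf of $\mathcal D'$ that receives at least $m$ of them, rerandomize the queried coordinates and run $\mathcal A$. Combine the hypotheses along the tree, predicting arbitrarily at the other leaves.

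Suppose first that the examples come from $\mathcal D'$. By a Chernoff bound, with probability $0.99$ every leaf of mass at least $\gamma/(3\cdot2^d)$ receives $m$ examples. At a leaf $\rho$, the rerandomized examples are uniform and labeled by $c_\rho\in\mathscr C$. Hence with probability $0.98$ the error under $\mathcal D'$ is at most $\varepsilon+2\gamma/3$.

Drawing the examples from $\mathcal D$ changes this probability by at most $0.01$. Measuring error under $\mathcal D$ adds at most $\gamma/3$. ∎

**Remark 9 (Conditional samples).** The influence of a variable $i$ on $f$, in the sense of [BLMT23], is at least $|\hat f(S)|$ for every $S\ni i$, and it is zero if $i$ is irrelevant. Their estimators approximate influences in polynomial time from subcube conditional samples, or from ordinary samples if $\mathcal D$ is monotone. This gives a set of at most $2^d$ variables that contains every $S$ with $|\hat f(S)|\ge\tau$. Enumerating its subsets of size at most $d$ can replace the trials above. In those two models, (2) and (3) therefore hold with $e(d)=0$.

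## 7 From lifters to noisy parities

Fix $\delta\in(0,1/100]$. Let $N\ge\max(n,2^d)$ be sufficiently large in terms of $\delta$. We are given a noisy parity instance with secret $S$ and $\beta\in[1/N,1-\delta]$. Secrets of size at most 2 can be found directly, so assume $|S|\ge3$. We also fix a parameter $\zeta\in[1/N,\delta]$.

### 7.1 Planting a hint about an unknown secret

> **PlantHint**
>
> - With probability $1-\delta-\zeta$, output a noisy parity example $(x,y)$.
> - With probability $\zeta$, draw examples until one has $y=1$. Output its $x$ with a uniformly random label.
> - With probability $\delta$, draw $(x,y)$ and a uniform $i\in[n]$. Multiply $y$ by $x_i$, then rerandomize $x_i$, and output the result.

In the second branch, $x$ has density $1+\beta\chi_S$. In the third, $x$ is uniform, and the mean label is $\beta\chi_{S\setminus\{i\}}(x)$ if $i\in S$ and $0$ otherwise. So the output has pmf $2^{-n-1}(p(x)+y\,q(x))$, where
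$$p=1+\zeta\beta\chi_S,\qquad q=\beta\chi_S\cdot(1-\delta-\zeta+\delta H),\qquad H(x)=\frac1n\sum_{i\in S}x_i.$$
The input density is $p$, which has depth $d$. The mean label at $x$ is
$$F=\frac qp=\frac{\beta}{1-\zeta^2\beta^2}\,(\chi_S-\zeta\beta)(1-\delta-\zeta+\delta H).\tag{1}$$

**Lemma 10.** *Let $\rho$ be a restriction, and let $R$ be the set of variables of $S$ that it leaves free.*

- *(a) $\sum_T|\hat F(T)|\le1-\delta$.*
- *(b) $|\widehat{F_\rho}(R)|\ge(1-4\delta)\beta$.*
- *(c) If $|R|\ge3$, then $|\widehat{F_\rho}(\{i\})|\ge2N^{-5}$ for all $i\in R$.*

*Proof.* (a) By (1), the sum is at most
$$\frac{\beta(1+\zeta\beta)(1-\zeta)}{1-\zeta^2\beta^2}=\beta\cdot\frac{1-\zeta}{1-\zeta\beta}\le\beta\le1-\delta.$$

(b) Pointwise, $F\chi_S\ge\beta(1-3\delta)/(1+\delta)\ge(1-4\delta)\beta$. Now use $(\chi_S)_\rho=\pm\chi_R$.

(c) After restricting (1), the terms that come from $\chi_S$ have degree at least $|R|-1\ge2$. The coefficient of $x_i$ therefore has magnitude
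$$\frac{\beta^2\zeta\delta}{n(1-\zeta^2\beta^2)}\ge\delta N^{-4}\ge2N^{-5}.\qquad∎$$

### 7.2 The class and its uniform-distribution learner

Let $\ell=\lceil\log^3N\rceil$ and $t=\lceil\log(16\ell/\delta)\rceil$. Our concepts are functions $c(u,x)$ of $\ell$ *address variables* $u$ and $n$ *data variables* $x$. Fix $\theta\in(0,1)$.

**Definition.** A concept $c$ is *shallow* if every $c(u,\cdot)$ is a signed parity, possibly constant, and there is a set $J$ of at most $11\log N$ address variables such that:

- $c$ depends on $u$ only through $u_J$; and
- either $|J|<t$, or each $j\in J$ lies in a set $T\subseteq J$ with $|T|\le t$ and $\hat c(T)\ne0$.

A concept $c$ is *signposted* if there is a set $R$ of data variables such that:

- $|\hat c(R)|\ge\theta$; and
- either $|R|\le2$, or $|\hat c(\{i\})|\ge N^{-5}$ for all $i\in R$ and $\hat c(\{i\})=0$ for all other data variables $i$.

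Let $\mathscr C_\theta$ consist of the concepts for which every restriction, including the empty one, is shallow or signposted.

This class is closed under restrictions by definition. It does not depend on $S$, $d$, $\beta$, or $\zeta$.

**Lemma 11.** *Under the uniform distribution, $\mathscr C_\theta$ is learnable to error $(1-\theta)/2+N^{-2}$ in time $\mathrm{poly}(N)$.*

*Proof.* We build a list of $\mathrm{poly}(N)$ hypotheses, one of which has error at most $(1-\theta)/2$, and return the best on a validation sample.

To handle signposted concepts, estimate the degree-one coefficients of the data variables to within $N^{-5}/3$. Let $R^*$ contain the variables whose estimates exceed $N^{-5}/2$ in magnitude. List $\pm\chi_{R^*}$, along with $\pm\chi_R$ for all $|R|\le2$.

If $c$ is shallow, then $\mathbb E_x\,c(u,x)\in\{0,\pm1\}$ for each $u$. So every nonzero coefficient on address variables has magnitude at least $2^{-|J|}\ge N^{-11}$. Estimate all such coefficients of degree at most $t$. There are only $2^{O((\log\log N)^2)}$ of them. Then $J$ is either the union of the sets with nonzero coefficients or a set of size less than $t$.

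For each of these candidates that has size at most $11\log N$, group $\mathrm{poly}(N)$ examples by the value of $u_J$, and fit a signed parity to each group by Gaussian elimination. For the correct $J$, this recovers $c$ exactly with high probability. ∎

### 7.3 Making the labels deterministic

For each address $u$, independently choose a function $g_u$ of $x$ as follows. For each $T$, with probability $|\hat F(T)|$ let $g_u=\mathrm{sign}(\hat F(T))\chi_T$. With the remaining probability, let $g_u$ be a uniformly random constant sign. By Lemma 10(a), the remaining probability is at least $\delta$. Note that $\mathbb E[g_u]=F$. Define $c(u,x)=g_u(x)$.

**Lemma 12.** *If $\theta\le(1-5\delta)\beta$, then $c\in\mathscr C_\theta$ with probability at least $0.99$.*

*Proof.* The concept depends only on $u$ and $x_S$, so there are at most $3^{\ell+d}\le9^\ell$ restrictions to consider. Fix one, $\rho$. Let $J$ be its free address variables and $R$ its free variables in $S$.

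*Case 1: $|J|>11\log N$.* For $T\subseteq R$, the coefficient $\widehat{c_\rho}(T)$ is an average of $2^{|J|}\ge N^{11}$ independent variables in $[-1,1]$, each with mean $\widehat{F_\rho}(T)$. By Hoeffding's inequality, all these coefficients are within $N^{-5}$ of their means, except with probability $2^{d+1}e^{-N/2}$.

The data variables outside $R$ are irrelevant to $c_\rho$, and $N^{-5}\le\delta\beta$. So Lemma 10(b,c) shows that $c_\rho$ is signposted.

*Case 2: $|J|\le11\log N$.* Each $c_\rho(u,\cdot)$ is a signed parity, so $c_\rho$ is shallow if $|J|<t$. Otherwise fix $j\in J$ and a set $J_0\subseteq J$ of size $t$ that contains $j$. Let $G(z)$ be the average of $c_\rho$ over inputs with $u_{J_0}=z$.

The $2^t$ values $G(z)$ depend on disjoint sets of addresses, so they are independent. Each takes any given value with probability at most $1-\delta/2$. To see this, condition on all but one of the functions $g_u$ involved. The last one equals each of the constants $\pm1$ with probability at least $\delta/2$, and the two constants give different values of $G(z)$.

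If $\widehat{c_\rho}(T)=0$ whenever $j\in T\subseteq J_0$, then $G$ does not depend on $z_j$. This has probability at most $(1-\delta/2)^{2^{t-1}}\le e^{-4\ell}$. So $c_\rho$ is shallow except with probability $\ell e^{-4\ell}$.

A union bound over the $9^\ell$ restrictions completes the proof. ∎

### 7.4 Recovering the secret

Let $\mathcal D_S$ be the distribution over $(u,x)$ with density $p(x)$.

**Proposition 13.** *Let $\theta\le(1-5\delta)\beta$. Suppose that $\mathcal B$ runs in time $T$ and learns $\mathscr C_\theta$ under $\mathcal D_S$ to error $\frac12-2\delta\beta$, with probability $2/3$. Then $S$ can be found from noisy parity examples in time $T\cdot\mathrm{poly}(N)$.*

*Proof.* If $T>2^{\ell/4}$, then $T\ge n^d$ and exhaustive search suffices. Otherwise, run $\mathcal B$ on *simulated examples*, which are outputs of PlantHint with independent uniform addresses attached. Let $h$ be its hypothesis. For the analysis, draw $N^3$ further examples, and let $E$ be the event that the average of $y\,h(u,x)$ over them is at least $3\delta\beta$.

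Compare this with the experiment in which $c$ is drawn as in Section 7.3 and all examples come from $\mathcal D_S$, labeled by $c$. In that experiment, $E$ has probability at least $0.64$, by Lemma 12, the guarantee of $\mathcal B$, and Hoeffding's inequality.

Conditioned on all addresses being distinct, the two experiments produce identically distributed examples. This is because the $g_u$ are independent and have mean $F$. A repeated address occurs with probability at most $(T+N^3)^2/2^\ell\le0.01$. So $E$ has probability at least $0.63$ in the simulation.

By Hoeffding's inequality again, with probability at least $0.6$ the true correlation of $h$ with simulated labels is at least $2\delta\beta$. In that case,
$$2\delta\beta\le\mathbb E_{\mathcal U}[h\,q]\le\beta\,|\hat h(S)|+\delta\beta,\tag{2}$$
so $|\hat h(S)|\ge\delta$. Fact 6 now gives a short list containing $S$. We identify $S$ in this list using $\mathrm{poly}(N)$ fresh noisy parity examples. ∎

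*Proof of Theorem 2.* It remains to prove (3)$\Rightarrow$(1). Take $\delta=\zeta=1/100$. Replace each given label by a random sign with probability $\delta$, so that $\tau/2\le\beta\le1-\delta$. Let $N$ be the maximum of $n$, $2^d$, $\lceil2/\tau\rceil$, and a large constant.

Try every power of two $\theta\in[1/(4N),1/2]$. One of them lies in $[\beta/4,\beta/2]$. For that value, apply the lifter to the learner of Lemma 11 with $\gamma=N^{-2}$. Its error under $\mathcal D_S$ is at most
$$\frac12-\frac\beta8+\frac2{N^2}\le\frac12-2\delta\beta,$$
so Proposition 13 applies. The lifter works in dimension $n+\ell$, and
$$(n+\ell)^{e(d)}\le n^{e(d)}(2\ell)^d\le n^{e(d)}\,2^{d^2}\,2^{\log^2(2\ell)}\le n^{e(d)}\,2^{d^2}N.$$
This gives the running time in (1). ∎

*Proof of Corollary 3.* Take $N=\lceil n^a\rceil$, $\zeta=1/N$, $\beta=1-\delta$, and $\theta=1-6\delta$. Apply Lemma 11 and Proposition 13. ∎

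**Remark 14 (Monotone mixtures).** The same lower bound holds for monotone *mixtures* of subcubes, so the monotone case of [BLMT23] relies on the tree structure. Take $\zeta\le1/(4n)$ and $w(x)=1+\frac1{2n}\sum_ix_i$, and keep each simulated example with probability $2w(x)/3$. The input density becomes $pw$, which is a mixture of at most $(n+1)2^d$ subcubes of codimension at most $d+1$.

Raising a data coordinate multiplies $w$ by at least $1+\frac2{3n}$ and divides $p$ by at most $\frac{1+\zeta}{1-\zeta}\le1+\frac2{3n}$. So $pw$ is monotone. The mean label is still $F$, and the proof of Proposition 13 goes through with $wh$ in place of $h$ in (2).

## 8 Lower bounds for exactly learnable classes

### 8.1 Monotone juntas: Proof of Theorem 4

A set is *$t$-wise uniform* if any $t$ coordinates of a random element are uniformly distributed.

**Lemma 15.** *Let $d$ be sufficiently large and $t=\lfloor d/40\rfloor$. There are $t$-wise uniform sets $A,B\subseteq\{\pm1\}^d$ such that no $a\in A$ and $b\in B$ satisfy $a\le b$ coordinatewise. Moreover, distinct points of $A$ differ in more than $t$ coordinates.*

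*Proof.* Identify the cube with $\mathbb F_2^d$, and let $r=\lfloor d/5\rfloor$. Choose a uniform $d\times r$ matrix $G$, and let $A$ and $B$ be independent uniform translates of its column space.

At most $2^{0.17d}$ vectors have weight at most $t$. Each nonzero one is orthogonal to all columns of $G$ with probability $2^{-r}$, and lies in their span with probability at most $2^{r-d}$. So uniformity and the distance bound both hold with probability $1-o(1)$. The expected number of pairs with $a\le b$ is at most $4^r(3/4)^d=o(1)$. ∎

*Proof of Theorem 4.* For an injection $\iota:[d]\to[n]$, define a distribution $\mathcal P_\iota$ over examples as follows. The label $y$ is uniform. The coordinates $\iota(1),\dots,\iota(d)$ hold a random element of $A$ if $y=1$, and a random element of $B$ otherwise. The other coordinates are uniform.

The input distribution has depth $d$. By Lemma 15, the labels are given by a monotone $d$-junta, namely the indicator of the upward closure of $A$.

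Fix a query $\phi(x,y)=\phi_y(x)\in[-1,1]$. Let $\Delta_\iota$ be the difference between its means under $\mathcal P_\iota$ and under uniform $(x,y)$. By $t$-wise uniformity,
$$|\Delta_\iota|\le\frac12\sum_y\ \sum_{T\subseteq[d],\,|T|>t}\big|\widehat{\phi_y}(\iota(T))\big|.$$
For uniformly random $\iota$, Parseval's identity bounds the mean square of each coefficient here by $1/\binom n{|T|}\le1/\binom n{t+1}$. Hence $\mathbb E_\iota[\Delta_\iota^2]\le4^d/\binom n{t+1}$.

Fix the learner's coins, and answer its queries according to uniform $(x,y)$. This determines $q$ queries and a hypothesis $h$. Add $y\,h(x)$ as a last query. If all $q+1$ queries have $|\Delta_\iota|\le\xi$, then the answers are valid for $\mathcal P_\iota$, and $h$ has error at least $(1-\xi)/2>1/4$. By Markov's inequality, success with probability $2/3$ therefore requires
$$\frac{(q+1)\,4^d}{\xi^2\binom n{t+1}}\ge\frac23.$$
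Finally, $\binom n{t+1}\ge(n/d)^{d/40}$. ∎

**Remark 16 (The accuracy in Theorem 1).** The same examples are also labeled by the indicator of $A$. Consider the class of all restrictions of these indicators, over all $\iota$. A subcube of dimension at most $t$ contains at most one point of $A$. So every member of the class is either a conjunction or within $2^{-t}$ of a constant.

For $\varepsilon\ge2^{1-t}$, searching over constants and conjunctions of length at most $\log(2/\varepsilon)$ thus learns this class agnostically under the uniform distribution. At accuracy $2^{-o(d)}$ this takes $n^{o(d)}$ time. Yet for $d\le\sqrt n$, learning the class under depth-$d$ distributions has statistical query complexity $n^{\Omega(d)}$.

### 8.2 Arbitrary juntas: Proof of Theorem 5

Let $t=\lceil\log k\rceil+4$. Let $\mathscr J$ be the class of $2k$-juntas for which every nonconstant restriction has a nonzero coefficient of degree between $1$ and $t$. This class is closed under restrictions.

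A procedure that finds one relevant variable of a nonconstant junta gives an exact learner: condition on the variables found so far and repeat, at a cost of a factor $2^{O(k)}$ [MOS04]. For $\mathscr J$, searching the coefficients of degree at most $t$ is such a procedure. This gives the claimed uniform-distribution learner.

**Lemma 17.** *For every $k$-junta $g$ there is a $c\in\mathscr J$ such that $c(x,x')=g(x)$ whenever $g(x)=g(x')$.*

*Proof.* We use a standard fact: a nonzero function orthogonal to all polynomials of degree at most $j$ has at least $2^{j+1}$ points in its support. This follows by induction from $j=-1$. For $j\ge0$ the support has at least two points. Split it along a coordinate that separates them, and note that both parts are orthogonal to all polynomials of degree at most $j-1$.

Work on $\{\pm1\}^k\times\{\pm1\}^k$, and choose $c$ uniformly at random on $W=\{(x,x'):g(x)\ne g(x')\}$. Call a subcube $Q=Q_1\times Q_2$ *bad* if $c$ is nonconstant on $Q$ but has no nonzero coefficient there of degree between $1$ and $t$. On a bad subcube, both level sets of $c$ are $t$-wise uniform, so each has at least $2^t$ points.

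Let $a_\pm$ and $b_\pm$ count the points of $Q_1$ and $Q_2$ where $g=\pm1$. By the AM–GM inequality,
$$|W\cap Q|=a_+b_-+a_-b_+\ge2\min(a_+b_+,\,a_-b_-).$$
So one level set of $c$ in $Q$ has at most $\frac32|W\cap Q|$ points. Hence $Q$ can be bad only if $|W\cap Q|\ge K$, where $K=2^{t-1}\ge8k$.

In that case, fix $K$ points of $W\cap Q$ and condition on the values of $c$ elsewhere. By the fact above, two labelings of these points that both make $Q$ bad and have the same sum must be equal. So $Q$ is bad with probability at most $(K+1)2^{-K}$. There are $9^k$ subcubes, and $9^k(8k+1)2^{-8k}<1$. ∎

*Proof of Theorem 5.* It suffices to find a relevant variable of a nonconstant $k$-junta $g$. Let $\mathcal P_b$ be the uniform distribution on $g^{-1}(b)$. We can sample from it with at most $2^k$ examples in expectation.

Choose a uniform sign $b$, draw $x,x'\sim\mathcal P_b$ independently, and output $((x,x'),b)$. The input distribution has depth $2k$, and by Lemma 17 the labels come from a member of $\mathscr J$. Run the assumed learner to get a hypothesis $h$ of error at most $1/4$.

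Let $\mu_{ab}$ be the mean of $h$ under $\mathcal P_a\times\mathcal P_b$. Then $\mu_{++}-\mu_{--}\ge1$. So one of $\mu_{++}-\mu_{-+}$ and $\mu_{-+}-\mu_{--}$ is at least $1/2$. We try both cases and describe the first, as the second is symmetric.

Draw $x'\sim\mathcal P_+$ and let $h'=h(\cdot,x')$. With probability at least $1/8$, we have $\mathbb E_{\mathcal P_+}h'-\mathbb E_{\mathcal P_-}h'\ge1/4$. In that event,
$$\sum_{S\ne\emptyset}\hat g(S)\,\widehat{h'}(S)=2\Pr[g=1]\Pr[g=-1]\,\big(\mathbb E_{\mathcal P_+}h'-\mathbb E_{\mathcal P_-}h'\big)\ge2^{-k-2}.$$
The sum has at most $2^k$ nonzero terms. So some nonempty $S$ has $\hat g(S)\ne0$ and $|\widehat{h'}(S)|\ge4^{-k-1}$. Fact 6 gives a list containing it. Nonzero coefficients of $g$ have magnitude at least $2^{-k}$, so we can recognize such an $S$ from examples. Every variable in $S$ is relevant. ∎
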